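\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\am}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IFn}{\operatorname{IF}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The influence function of the regularized tau estimator: A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized $\tau$ estimator is designed for ill-posed linear inverse problems with outliers. The main theoretical result of Martinez-Camara, Muma, B\'ejar, Zoubir and Vetterli is a formula for its influence function, for twice differentiable penalties and for the $\ell_1$ penalty. As printed, the formula is false: it lacks a term that is nonzero even in a one-dimensional Gaussian model. We give a short proof of the corrected formula for the same losses, penalties and nominal distributions. The adaptive weight of the $\tau$ estimator is a Lagrange multiplier, so the effect of contamination on the objective function can be read off directly. The gradient of this one scalar gives the influence function. For the $\ell_1$ penalty we keep only the active rows of the same equation, and no smoothing is needed. We also determine when the printed formula is valid.
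\end{abstract}

\section{Introduction}

A linear inverse problem asks for a source $\x_0$ given measurements $\mathbf{y}=\mathbf{A}\x_0+\mathbf{e}$. Least squares performs poorly when $\mathbf{A}$ is badly conditioned, and also when $\mathbf{e}$ contains outliers. Martinez-Camara \emph{et al.} \cite{source} address both difficulties by adding a penalty to the $\tau$ scale of Yohai and Zamar \cite{yohai88}. Their Theorem 1 gives the influence function (IF) of the resulting estimator for twice differentiable penalties, and their Theorem 2 extends it to the $\ell_1$ penalty.

Those results parallel the work of \"Ollerer, Croux and Alfons \cite{ollerer} on penalized M estimators with a known scale, including the approximation of $|x|$ by $x\tanh(Kx)$. Avella-Medina \cite{avella} gave a general theory in which the IF is defined as a limit over such approximations. The closest later work is that of Mozafari-Majd and Koivunen \cite{adaptive}. They obtain the IF of the adaptive $\tau$-Lasso by appending the scale to the regression vector and treating the pair as a regularized M estimator.

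The difficulty with the $\tau$ estimator is that its estimating equation contains a scale $s$ and a weight $w$, both of which depend on the unknown $\x$ and on the distribution of the data. The chain rule in \cite[Appendix B]{source} accounts only for the first dependence. The omission is harmless for an unbiased estimator with symmetric errors, but a regularized estimator is biased. As a result, \emph{Theorems 1 and 2 of \cite{source} are false as printed}. We give a counterexample and prove the theorems with the missing term restored. The joint formulation of \cite{adaptive} already lets the scale respond to contamination. We claim no priority for that idea, and we have not compared the expression in \cite{adaptive} with ours term by term.

In this paper, we shorten the derivation by reversing the order of two derivatives. We first differentiate the objective function with respect to the amount of contamination, and only then with respect to $\x$. In the first step the variations of $s$ and $w$ drop out, because $w$ is a Lagrange multiplier. Hence we never compute the response of $s$ or $w$ to contamination, and we solve no enlarged system. For the $\ell_1$ penalty we differentiate the estimator itself, so there is no approximating penalty, block inversion or exchange of limits. Beyond the chain rule, the proof uses only the scalar implicit function theorem and the symmetry of second derivatives.

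The ingredients are classical. The weight $w$ and the gradient of the $\tau$ scale are from \cite{yohai88}. Lopuha\"a \cite{lopuhaa} treats multivariate $\tau$ estimators as constrained minimizers, and the cancellation we use is the usual envelope argument. Perturbing a loss before taking its gradient appears, in finite-difference form, in \cite{deng}. Restriction to the active coordinates is standard in the sensitivity analysis of the lasso \cite{vaiter,berk}.

Section \ref{sec:est} defines the estimator. Section \ref{sec:analysis} states the results and the counterexample, and Section \ref{sec:conc} concludes. Appendices A--C contain the complete proof of both theorems. Appendix D is needed only for the comparison with the printed formula.

\section{The estimator}\label{sec:est}

\subsection{The $\tau$ scale}

We work at the population level. An observation is a pair $z=(\am,y)$ with $\am\in\R^{1\times n}$ and $y\in\R$, and $H_0$ is its nominal distribution. In \cite{source},
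\begin{equation}
y=\am\x_0+e,\qquad e\text{ independent of }\am,
\label{eq:model}
\end{equation}
but our two theorems do not need this structure. Fix an outlier $z_0=(\am_0,y_0)$, and write $\E_\epsilon$ for the expectation under $H_\epsilon=(1-\epsilon)H_0+\epsilon\delta_{z_0}$, so that
\begin{equation}
\E_\epsilon[f]=(1-\epsilon)\E_0[f]+\epsilon f(z_0).
\label{eq:mix}
\end{equation}

Let $\rho_1,\rho_2$ be twice differentiable, with $\rho_i(u)$ a nondecreasing function of $|u|$ and $\rho_i(0)=0$. Put $\psi_i=\rho_i'$ and $b=\E[\rho_1(N)]$, where $N$ is standard Gaussian. The standardized residuals are
\[
u=\frac{y-\am\x}{s},\qquad u_0=\frac{y_0-\am_0\x}{s}.
\]
The M scale $s=s(\x,\epsilon)>0$ and the squared $\tau$ scale $T$ are defined by
\begin{equation}
\E_\epsilon[\rho_1(u)]=b,\qquad T(\x,\epsilon)=s^2\,\E_\epsilon[\rho_2(u)].
\label{eq:scale}
\end{equation}
The adaptive weight and the combined score are
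\begin{equation}
w(\x,\epsilon)=\frac{\E_\epsilon[2\rho_2(u)-u\psi_2(u)]}{\E_\epsilon[u\psi_1(u)]},
\qquad \psi_\tau=w\psi_1+\psi_2.
\label{eq:w}
\end{equation}
Our $s$ and $u$ are called $\hat\sigma_M$ and $\tilde r$ in \cite{source}.

\subsection{The regularized $\tau$ estimator}

For $\lambda\ge0$ and a penalty $J(\x)=\sum_jJ(x_j)$, the estimate $\xh_\epsilon$ minimizes
\[
T(\x,\epsilon)+\lambda J(\x).
\]
Local minimizers are also allowed in the theorems below. We abbreviate $\xh_0$ to $\xh$. The symbol $\nabla$ denotes the column gradient in $\x$, and $J''(\x)$ is the Hessian of the penalty.

\section{Analysis}\label{sec:analysis}

\subsection{Infinitesimal contamination}

Hampel's influence function \cite{hampel} is
\[
\IFn(z_0)=\lim_{\epsilon\downarrow0}\frac{\xh_\epsilon-\xh}{\epsilon}.
\]
We assume throughout three conditions that are implicit in \cite{source}.
\begin{enumerate}
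\item[C1.] At $(\xh,0)$ the scale $s>0$ exists, and $\E_0[u\psi_1(u)]\ne0$.
\item[C2.] Near $(\xh,s(\xh,0))$, the functions $(\x,s)\mapsto\E_0[\rho_i(u)]$ are twice differentiable, and the derivatives may be taken under the expectation.
\item[C3.] $\xh_\epsilon\to\xh$ as $\epsilon\downarrow0$.
\end{enumerate}
Without C1 the weight is undefined, and without C3 the IF cannot exist. Condition C2 is the differentiation under the expectation performed in \cite{source}. It holds by dominated convergence if, for example, $\E_0\norm{\am}^2<\infty$ and each $\psi_i$ has compact support and a bounded derivative. We do not assume that the IF exists. Its existence is part of the conclusion.

In the statements, everything is evaluated at $(\x,\epsilon)=(\xh,0)$. Define
\begin{align}
\B&=-\E_0\big[\am^\top\,\nabla(s\psi_\tau(u))^\top\big],\label{eq:B}\\
\g&=s\psi_\tau(u_0)\am_0^\top-\E_0[s\psi_\tau(u)\am^\top]-\cc,\label{eq:g}\\
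\cc&=s\big[2\rho_2(u_0)+2w(\rho_1(u_0)-b)-u_0\psi_\tau(u_0)\big]\nabla s
+s^2\big[\rho_1(u_0)-b\big]\nabla w.\label{eq:c}
\end{align}
The gradient in \eqref{eq:B} acts on $s$, $w$ and $u$, that is,
\[
\nabla(s\psi_\tau(u))=\psi_\tau(u)\nabla s+s\psi_1(u)\nabla w-\psi_\tau'(u)(\am^\top+u\nabla s).
\]

\begin{theorem}\label{th:1}
Let $J$ be twice differentiable, and let $\B+\lambda J''(\xh)$ be invertible. Then the influence function exists and
\begin{equation}
\IFn(z_0)=\big(\B+\lambda J''(\xh)\big)^{-1}\g.
\label{eq:IF1}
\end{equation}
The gradients in $\B$ and $\cc$ are
\begin{equation}
\nabla s=-\frac{\E_0[\psi_1(u)\am^\top]}{\E_0[u\psi_1(u)]},\qquad
\nabla w=\frac{\E_0\big[(u\psi_\tau'(u)-\psi_\tau(u))(\am^\top+u\nabla s)\big]}{s\,\E_0[u\psi_1(u)]}.
\label{eq:grads}
\end{equation}
\end{theorem}

The proof is in Appendices \ref{app:A} and \ref{app:B}. It rests on the Lagrangian
\begin{equation}
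L(z;\x,s,w)=s^2\big[\rho_2(u)+w(\rho_1(u)-b)\big].
\label{eq:L}
\end{equation}
The definitions of $s$ and $w$ say exactly that $\E_\epsilon[L]$ is stationary in $(s,w)$. Contamination therefore changes $T$ at the rate $L(z_0)-T$, and $-\g$ is the gradient of this rate.

The same calculation covers the sparse penalty. The subscript $1{:}t$ selects the first $t$ coordinates.

\begin{theorem}\label{th:2}
Let $J(x)=|x|$. Let the nonzero coordinates of $\xh$ be the first $t$, and let $\B_{1:t,1:t}$ be invertible. Suppose that the estimate is $t$-sparse, in the sense that the last $n-t$ coordinates of $\xh_\epsilon$ vanish for small $\epsilon$. Then the influence function exists and
\begin{equation}
\IFn(z_0)=\begin{pmatrix}(\B_{1:t,1:t})^{-1}\g_{1:t}\\ \mathbf{0}_{n-t}\end{pmatrix},
\label{eq:IF2}
\end{equation}
with $\nabla s$ and $\nabla w$ as in \eqref{eq:grads}. The sparsity hypothesis holds automatically if
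\begin{equation}
\big|\E_0[s\psi_\tau(u)a_j]\big|<\lambda\quad\text{for all }j>t.
\label{eq:strict}
\end{equation}
\end{theorem}

Appendix \ref{app:C} gives the proof. Optimality of $\xh$ always gives \eqref{eq:strict} with $\le$ in place of $<$. When equality occurs, a zero coordinate may become active, so sparsity at $H_0$ alone does not imply \eqref{eq:IF2}. We give an example below, and Appendix \ref{app:C} covers this case as well.

\subsection{Comparison with the printed formula}

The formulas in Theorems 1 and 2 of \cite{source} are \eqref{eq:IF1} and \eqref{eq:IF2} with $\cc$ deleted.

\begin{corollary}\label{cor}
The printed formulas hold under the hypotheses above if $\nabla s=\nabla w=0$. This is the case when $\xh=\x_0$ in model \eqref{eq:model} and $e$ is symmetric about zero. Conversely, suppose that $\rho_1=\rho_2=1$ outside a bounded interval and that, in the setting of Theorem \ref{th:1}, the printed formula holds for every $z_0$. Then $\nabla s=\nabla w=0$.
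\end{corollary}

See Appendix \ref{app:D} for the proof. If $\rho_i(u)$ and $u\psi_i(u)$ are bounded, then $\cc$ is bounded in $z_0$. For such losses, the conclusion of \cite{source} that the IF is bounded in $y_0$ remains true.

\subsection{A one-dimensional example}

As in the illustrations of \cite{source}, let $n=1$, let $a$ and $e$ be independent standard Gaussian variables, and let $x_0,\lambda>0$. Take losses with bounded second derivatives that equal $1$ for $|u|\ge R$ and satisfy $2\rho_2(u)\ge u\psi_2(u)$. Tukey's biweight is one choice. Put
\[
\kappa=\E[\rho_2(N)],\qquad
\bar w=\frac{\E[2\rho_2(N)-N\psi_2(N)]}{\E[N\psi_1(N)]}\ge0.
\]
We compare two outliers with $a_0=0$. Set $\theta=0$ for $y_0=0$, and $\theta=1$ for a sufficiently large $y_0$. Since $0<\kappa,b<1$, the number
\[
\gamma_\theta=\theta-\kappa+\bar w(\theta-b)
\]
is negative for $\theta=0$ and positive for $\theta=1$. In Appendix \ref{app:D} we solve the minimization problem directly, without our theorems, and find
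\begin{equation}
\IFn(0,y_0)=
\begin{cases}
\lambda x_0\gamma_\theta/(\kappa+\lambda)^2 & \text{if }J(x)=x^2,\\
\lambda\gamma_\theta/(2\kappa^2) & \text{if }J(x)=|x|\text{ and }\lambda<2\kappa x_0.
\end{cases}
\label{eq:example}
\end{equation}
Thus the two outliers move the estimate in opposite directions. In the printed formulas, $y_0$ occurs only in a term multiplied by $a_0$, so they assign the same influence to both. Hence both printed formulas fail, and no change to the matrix in them can repair this.

If $J(x)=|x|$ and $\lambda=2\kappa x_0$, then $\widehat x=0$, but the large outlier still has influence $\lambda\gamma_1/(2\kappa^2)>0$. This is the boundary case mentioned after Theorem \ref{th:2}.

\section{Conclusions}\label{sec:conc}

The IF of the regularized $\tau$ estimator is minus an inverse Hessian applied to the gradient of the IF of the squared $\tau$ scale. The latter can be read off from a Lagrangian. This gives one short proof for smooth and $\ell_1$ penalties, and it supplies the term missing from \cite{source}. In the Gaussian example the term has a simple meaning: an outlier changes the size of the loss relative to the penalty, and with it the amount of shrinkage.

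\appendices

\section{Derivatives of the $\tau$ scale}\label{app:A}

\begin{lemma}\label{lem}
Near $(\xh,0)$, the functions $s$ and $w$ are differentiable, $T$ is twice differentiable, and
\begin{equation}
\nabla T=-\E_\epsilon[s\psi_\tau(u)\am^\top],\qquad
\partial_\epsilon T=L(z_0)-\E_0[L],
\label{eq:env}
\end{equation}
where $L$ is evaluated at $\x$, $s(\x,\epsilon)$ and $w(\x,\epsilon)$.
\end{lemma}

\begin{proof}
Use \eqref{eq:mix} to define $\E_\epsilon$ for $\epsilon$ of either sign. By C2, $\E_\epsilon[\rho_1(u)]$ is continuously differentiable in $(\x,s,\epsilon)$. Its $s$-derivative $-\E_\epsilon[u\psi_1(u)]/s$ is nonzero at the base point by C1. The implicit function theorem gives a differentiable solution $s(\x,\epsilon)$ of the scale equation. For small $\epsilon\ge0$ it is the only solution, because $\E_\epsilon[\rho_1(u)]$ is monotone in $s$ and has nonzero derivative there. By \eqref{eq:w} and C2, $w$ is differentiable too.

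The partial derivatives of \eqref{eq:L} in $w$ and $s$ are
\begin{equation}
L_w=s^2[\rho_1(u)-b],\qquad
L_s=s\big[2\rho_2(u)+2w(\rho_1(u)-b)-u\psi_\tau(u)\big].
\label{eq:partials}
\end{equation}
At $s=s(\x,\epsilon)$ and $w=w(\x,\epsilon)$, Equations \eqref{eq:scale} and \eqref{eq:w} give
\[
\E_\epsilon[L]=T,\qquad \E_\epsilon[L_w]=0,\qquad \E_\epsilon[L_s]=0.
\]
By the chain rule, we may therefore differentiate $T=\E_\epsilon[L]$ as if $s$ and $w$ were constants. This gives \eqref{eq:env}. Both right-hand sides in \eqref{eq:env} are differentiable in $(\x,\epsilon)$ by C2, so $T$ is twice differentiable.
\end{proof}

\section{Influence function for a twice differentiable penalty}\label{app:B}

\begin{proof}[Proof of Theorem \ref{th:1}]
By the first identity in \eqref{eq:env}, the Hessian of $T(\cdot,0)$ at $\xh$ is $\B$. At $\epsilon=0$ the second identity reads
\[
\partial_\epsilon T(\x,0)=L\big(z_0;\x,s(\x,0),w(\x,0)\big)-T(\x,0).
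\]
Mixed partial derivatives agree wherever the first partial derivatives are differentiable \cite[Theorem 12.12]{apostol}. So, at $(\xh,0)$,
\[
\partial_\epsilon\nabla T=\nabla\partial_\epsilon T
=-s\psi_\tau(u_0)\am_0^\top
+\underbrace{L_s(z_0)\nabla s+L_w(z_0)\nabla w}_{=\,\cc\text{ by \eqref{eq:partials}}}
-\nabla T=-\g.
\]
Put $\h=\xh_\epsilon-\xh$, which tends to zero by C3. Differentiability of $\nabla T$ gives, for any penalty,
\begin{equation}
\nabla T(\xh_\epsilon,\epsilon)-\nabla T(\xh,0)=\B\h-\epsilon\g+o(\norm{\h}+\epsilon).
\label{eq:expand}
\end{equation}

For twice differentiable $J$, the equation $\nabla T+\lambda\nabla J=0$ holds at both minimizers. The left side of \eqref{eq:expand} is thus $-\lambda J''(\xh)\h+o(\norm{\h})$, and
\begin{equation}
\h=\epsilon\big(\B+\lambda J''(\xh)\big)^{-1}\g+o(\norm{\h}+\epsilon).
\label{eq:solve}
\end{equation}
Taking norms shows that $\norm{\h}=O(\epsilon)$. The remainder is then $o(\epsilon)$, which proves \eqref{eq:IF1}.

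To evaluate the two gradients, again for any penalty, differentiate the identities $\E_0[\rho_1(u)]=b$ and $\E_0[2\rho_2(u)-u\psi_\tau(u)]=0$ in $\x$:
\[
\E_0[\psi_1(u)\nabla u]=0,\qquad
\E_0\big[(2\psi_2(u)-\psi_\tau(u)-u\psi_\tau'(u))\nabla u\big]=\E_0[u\psi_1(u)]\,\nabla w.
\]
The first equation lets us replace $\psi_2$ by $\psi_\tau$ in the second. Substituting $\nabla u=-(\am^\top+u\nabla s)/s$ gives \eqref{eq:grads}.
\end{proof}

\section{Influence function for the $\ell_1$ penalty}\label{app:C}

\begin{proof}[Proof of Theorem \ref{th:2}]
Whenever $(\xh_\epsilon)_j\ne0$, optimality in the $j$th coordinate gives
\begin{equation}
\partial_jT(\xh_\epsilon,\epsilon)=-\lambda\operatorname{sign}(\xh_\epsilon)_j.
\label{eq:kkt}
\end{equation}
For $j\le t$ the sign is constant for small $\epsilon\ge0$, by C3. Hence the first $t$ rows of the left side of \eqref{eq:expand} vanish. Since $h_j=0$ for $j>t$, we get
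\[
\h_{1:t}=\epsilon(\B_{1:t,1:t})^{-1}\g_{1:t}+o(\norm{\h_{1:t}}+\epsilon),
\]
and \eqref{eq:IF2} follows as after \eqref{eq:solve}.

Condition \eqref{eq:strict} says that $|\partial_jT(\xh,0)|<\lambda$ for $j>t$. By continuity this persists at $(\xh_\epsilon,\epsilon)$ for small $\epsilon$. Then \eqref{eq:kkt} cannot hold, so $(\xh_\epsilon)_j=0$.
\end{proof}

\emph{The boundary case.} Drop the sparsity hypothesis, and suppose only that $\mathbf{v}=\IFn(z_0)$ exists. Let $S=\{j:\widehat x_j\ne0\text{ or }v_j\ne0\}$. For $j\in S$, Equation \eqref{eq:kkt} holds with a fixed sign for small $\epsilon>0$, and its left side is continuous at $\epsilon=0$. So \eqref{eq:expand} gives $\B_{S,S}\mathbf{v}_S=\g_S$. If $\B_{S,S}$ is invertible, this is \eqref{eq:IF2} with $S$ in place of $1{:}t$.

\section{Validity of the printed formula}\label{app:D}

\subsection{Proof of Corollary \ref{cor}}

If $\nabla s=\nabla w=0$, then $\cc=0$. If $\xh=\x_0$ and $e$ is symmetric, then $u=e/s$ is symmetric and independent of $\am$. The functions $\psi_1(u)$ and $u\psi_\tau'(u)-\psi_\tau(u)$ are odd, so \eqref{eq:grads} gives first $\nabla s=0$ and then $\nabla w=0$.

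For the converse, Theorem \ref{th:1} forces $\cc=0$ for every $z_0$. Put $\mathbf{d}=2sw\nabla s+s^2\nabla w$. At $u_0=0$ we have $\cc=-b\mathbf{d}$ with $b>0$, so $\mathbf{d}=0$. For large $u_0$ we have $\cc=2s\nabla s+(1-b)\mathbf{d}$. Hence $\nabla s=0$, and then $\nabla w=0$. \qed

\subsection{Direct solution of the example}

Under $H_0$, the residual $y-ax$ has the law of $\sigma(x)N$, where $\sigma(x)^2=1+(x-x_0)^2$. For small $\epsilon$, define $k_\epsilon$ and $\kappa_\epsilon$ by
\[
(1-\epsilon)\E[\rho_1(N/k_\epsilon)]+\epsilon\theta=b,\qquad
\kappa_\epsilon=k_\epsilon^2\big((1-\epsilon)\E[\rho_2(N/k_\epsilon)]+\epsilon\theta\big).
\]
Then $k_0=1$ and $\kappa_0=\kappa$. Implicit differentiation at $\epsilon=0$ gives
\[
k_0'=\frac{\theta-b}{\E[N\psi_1(N)]},\qquad
\kappa_0'=k_0'\,\E[2\rho_2(N)-N\psi_2(N)]+\theta-\kappa=\gamma_\theta.
\]
Take $\epsilon$ small enough that $k_\epsilon\le2$, and hence $\kappa_\epsilon\le4$.

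If $z_0=(0,0)$, then $s=k_\epsilon\sigma(x)$ solves \eqref{eq:scale}, and $T=\kappa_\epsilon\sigma(x)^2$ for all $x$. For the large outlier, let $I$ be the compact interval $\{x:\lambda J(x)\le4\sigma(0)^2\}$, and take $y_0\ge2R\max_I\sigma$. Then $\rho_i(y_0/(k_\epsilon\sigma(x)))=1$ on $I$, so the same expressions for $s$ and $T$ hold on $I$. Both $T+\lambda J$ and $\kappa_\epsilon\sigma^2+\lambda J$ are at most $4\sigma(0)^2$ at $x=0$, and both exceed that value outside $I$.

For either outlier, the global minimizer is therefore that of $\kappa_\epsilon(1+(x-x_0)^2)+\lambda J(x)$, namely
\[
\widehat x_\epsilon=\frac{\kappa_\epsilon x_0}{\kappa_\epsilon+\lambda}\quad\text{if }J(x)=x^2,\qquad
\widehat x_\epsilon=\max\Big\{x_0-\frac{\lambda}{2\kappa_\epsilon},\,0\Big\}\quad\text{if }J(x)=|x|.
\]
The right derivatives at $\epsilon=0$ give \eqref{eq:example} and the boundary example.

These values agree with Theorems \ref{th:1} and \ref{th:2}. At $\epsilon=0$ we have $s=\sigma$ and $w=\bar w$ for all $x$, so $\B=2\kappa$, $\cc=2[\theta+\bar w(\theta-b)](\widehat x-x_0)$ and $\g=2\gamma_\theta(x_0-\widehat x)$. Substituting in \eqref{eq:IF1} and \eqref{eq:IF2} returns \eqref{eq:example}.

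\end{document}
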